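# Telling Examples Apart with Redundancy Restricted Queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

The relational miner FARMER avoids θ-subsumption tests by working with a *redundancy restricted* bias, in which no atom may be repeated with new output variables. We ask what this does to the comparison of examples: given two key values in a knowledge base, does some query hold for exactly one of them? If repetition is allowed, the problem is in coNP. We classify it for every fixed redundancy restricted bias in which each mode has an input and the size of queries is not capped. According to a decidable criterion on the modes, it is in P, or complete for PSPACE, EXPTIME, EXPSPACE or 2EXPTIME, or undecidable. All six cases occur, and the single mode $f(+,+,-)$ already gives undecidability.

## 1 Introduction

WARMR [Dehaspe and De Raedt, 1997] extends frequent item sets to first order queries, whose shape is prescribed by mode declarations. It uses θ-subsumption to remove equivalent queries. Nijssen and Kok [2001] showed that their algorithm FARMER does not need this test if the bias is redundancy restricted. The central restriction is that a mode is applied at most once to the same input variables.

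Some expressive power is lost in this way. Suppose that one customer pays one purchase by card and another by purse during a single visit, and that a second customer does so during two different visits. Take modes that lead from a customer to a visit, from a visit to a purchase, and from a purchase to the kind of payment. A query that tells these customers apart must mention two purchases of one visit. WARMR finds such a query and FARMER does not.

This raises a basic question: can one determine whether the bias tells two given customers apart? Equivalently, in a knowledge base with just these two key values, does lowering the minimum support from two to one ever change the output? For item sets the question is trivial. We obtain the following answers for a fixed bias, when every mode has an input and queries may have any size:

- with repetition allowed, the problem is in coNP;
- without repetition, it falls into one of six classes, from polynomial time to undecidable, and the class can be read from a graph on the modes.

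So the restriction that makes queries easy to compare can make examples impossible to compare.

The closest work in database theory concerns queries that fit labelled examples. For unrestricted conjunctive queries, separating one example from another means that there is no homomorphism [Chandra and Merlin, 1977]. With many examples the problem is coNEXPTIME-complete [Willard, 2010; ten Cate and Dalmau, 2015]. Further variants, including tree-shaped queries, are treated by ten Cate *et al.* [2023]. These query languages all permit repetition.

The closest work technically is in automata theory. Queries built from modes $e(+,-)$ are deterministic trees, as in the possible worlds semantics of Veglioni and De Nicola [1998]. Universality is PSPACE-complete for word automata [Meyer and Stockmeyer, 1972], EXPTIME-complete for tree automata [Seidl, 1990], EXPSPACE-complete for regular expressions with parameters [Barceló *et al.*, 2011], and undecidable for automata on dags [Anantharaman *et al.*, 2005]. Our machine encodings follow the method of this literature, in which an automaton guesses an error in a computation. The use of parameters is taken from Barceló *et al.* Our contribution is the classification of *all* biases in the class, with matching upper and lower bounds and the exact border of decidability. That border is not where one might first expect it: queries may have unbounded treewidth, and may use a variable computed from any two others, while the problem stays decidable.

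Section 2 defines the problem and Section 3 states the classification. Sections 4 and 5 prove the upper and lower bounds. Section 6 gives examples and consequences, and Section 7 lists open questions.

## 2 FARMER

A *bias* consists of finitely many typed key variables and finitely many modes
$$p(+A_1,\dots,+A_r,-B_1,\dots,-B_s),\qquad r\ge 1,\ s\ge 0,$$
where the $A_i$ and $B_j$ are types. An untyped bias has a single type. Nijssen and Kok call a bias *redundancy restricted* if there are no function symbols, two modes of one predicate differ only in their constants, and no two atoms of a query differ only in their output variables. We regard constants as part of the predicate name, so every predicate has one mode. A variable may fill several input positions. There is no further limit on how often a mode is used.

Under these rules every variable can be named after its derivation.

**Definition 2.1** *The keys are variables of depth 0. If $t_1,\dots,t_r$ are variables of the input types of $p$, then $\alpha=p[t_1,\dots,t_r]$ is an atom, and $\alpha.1,\dots,\alpha.s$ are variables of the output types of $p$. The atom stands for $p(t_1,\dots,t_r,\alpha.1,\dots,\alpha.s)$. Its depth, and that of its outputs, is one more than the largest depth of an input. Let $<$ be the transitive closure of the relation "an output of $\alpha$ is an input of $\beta$". A query is a finite set of atoms that is closed downwards under $<$.*

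We delete all modes that have no atoms.

An *example* is a finite set of facts with a value for each key. A *match* of a set of atoms extends this binding so that every atom becomes a fact. The set *holds* in the example if it has a match. By König's lemma, a countable set of atoms holds if all its finite subsets do. We refer to this as compactness.

For a fixed bias we consider two problems.

- DISTINGUISH: given a set of facts and two key bindings, does some query hold for exactly one of them?
- SEPARATE: given examples $G$ and $H$, does some query hold in $G$ but not in $H$?

An instance of DISTINGUISH is the disjunction of two instances of SEPARATE. Conversely, a query holds in the direct product $G\times H$ iff it holds in both factors. Hence $G$ can be separated from $H$ iff $G$ can be distinguished from $G\times H$. These two examples can be stored disjointly in one knowledge base, because every atom is connected to the keys through its inputs. It therefore suffices to study SEPARATE.

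For comparison we first apply the usual simulation argument to queries with repetition.

**Theorem 2.1** *If atoms may be repeated with new output variables, both problems are in coNP for every fixed bias.*

**Proof** We claim that no query separates $G$ from $H$ iff there are relations $S_A$ between the values of $G$ and $H$, one for each type, that contain the pairs of key values and have the following property. If $(a_i,b_i)\in S_{A_i}$ for all $i$ and $p(\bar a,\bar c)$ is a fact of $G$, then $H$ has a fact $p(\bar b,\bar d)$ with $(c_j,d_j)\in S_{B_j}$ for all $j$. Such relations can be guessed and checked in polynomial time.

Given the relations, a match in $G$ is transferred to $H$ atom by atom. For the converse, build a countable set of atoms with a match $g$ in $G$. For each mode $p$, each tuple $\bar x$ of variables of its input types obtained so far, and each fact $p(g(\bar x),\bar c)$, add an atom whose new outputs are mapped to $\bar c$. If no query separates, this set has a match $h$ in $H$ by compactness. Take $S_A=\{(g(x),h(x)) : x\text{ has type }A\}$. □

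From now on repetition is forbidden.

## 3 The mode graph

A type is *infinite* if there are infinitely many variables of that type, and *finite* otherwise. A mode is a *join* if at least two of its input positions have infinite types.

**Definition 3.1** *The mode graph has the modes as vertices. An edge $e$ from $p$ to $q$ consists of an output position $j$ of $p$, an input position $i$ of $q$ of the same type, and a variable of the right type, called a filler, for every other input position of $q$. For an atom $\alpha$ of mode $p$, we write $\alpha e$ for the atom of mode $q$ that has $\alpha.j$ at position $i$ and the fillers elsewhere. For a walk $w$ we define $\alpha w$ by iteration.*

Every atom that uses an output of $\alpha$ has the form $\alpha e$. There may be infinitely many parallel edges. We say that $p$ *reaches* $q$ if there is a possibly empty walk from $p$ to $q$.

**Definition 3.2** *A mode is*

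- *recursive if some edge leaving it begins a closed walk;*
- *branching if two different edges leaving it begin closed walks;*
- *forking if it reaches a mode with at least two outgoing edges.*

There are finitely many variables of each depth, and a depth greater than the number of modes forces a mode to recur along a chain of atoms. So a type is infinite iff it is an output type of a mode that is reached by a recursive mode. The number of variables of each type, and the number of edges between two modes, can thus be computed. All the notions above are therefore decidable.

**Theorem 3.1** *Fix a redundancy restricted bias as in Section 2. The complexity of DISTINGUISH and SEPARATE is given by the first row that applies.*

| Row | Condition | Complexity |
|---|---|---|
| 1 | some join is forking | undecidable (r.e.-complete) |
| 2 | some branching mode reaches a join | 2EXPTIME-complete |
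| 3 | there is a join | EXPSPACE-complete |
| 4 | there is a branching mode | EXPTIME-complete |
| 5 | some recursive mode is forking | PSPACE-complete |
| 6 | otherwise | in P |

Both problems are always recursively enumerable, since one can try all queries. The other upper bounds are Theorem 4.1, and the lower bounds are Theorem 5.4. We need two structural lemmas.

**Lemma 3.1** *Suppose that no join is forking.*

*(a) No nonempty walk leads from a join to a join.*

*(b) For an atom $\gamma$ of a join, the atoms $\ge\gamma$ form a finite or infinite chain $\gamma,\gamma e_1,\gamma e_1e_2,\dots$, the tail of $\gamma$. All fillers of the $e_i$ have finite types. Different tails are disjoint, and no output of a tail atom is an input of a join atom.*

**Proof** An edge into a join has a filler of infinite type, so it has infinitely many parallel edges. This gives (a).

Since the join is not forking, there is a unique maximal walk $e_1e_2\cdots$ from it. A filler of infinite type would again give parallel edges. A mode with an input of infinite type has only infinite output types. Hence every atom after $\gamma$ in the chain has exactly one input of infinite type, which comes from its predecessor. Following these inputs downwards recovers $\gamma$, so tails are disjoint. The last claim follows from (a). □

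In the lower bounds we fix finitely many edges and fillers. An atom or variable is then called *deep* if its depth exceeds that of all these fillers.

**Lemma 3.2** *Let $\alpha$ be deep, and let $v,w$ be walks from its mode that use the fixed edges.*

*(a) If $\beta\le\alpha w$ is deep, then $\beta\le\alpha$, or $\beta=\alpha w'$ for a nonempty prefix $w'$ of $w$. In the latter case exactly one input position of $\beta$ holds a deep variable.*

*(b) $\alpha v\le\alpha w$ iff $v$ is a prefix of $w$.*

**Proof** The only deep input of $\alpha we$ is an output of $\alpha w$, and nothing below a filler is deep. This gives (a) by induction. It also shows that $\alpha we$ determines $\alpha w$ and $e$, and that each edge increases the depth by one. Together with (a) this gives (b). □

## 4 Deciding separation

In this section no join is forking. We first remove the tails from the problem, and then summarize the trees that remain.

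### 4.1 Tails

Call an atom *initial* if all its inputs have finite types. There are finitely many initial atoms, and every variable of finite type is a key or an output of one of them. An atom that is neither initial nor in a tail is a *tree atom*. It has exactly one input of infinite type.

A *skeleton* is a query $P$ without tail atoms. Its variables include the keys. It consists of a query $P_0$ of initial atoms and a forest of tree atoms, where the children of an atom are the atoms that use its outputs. The number of trees and the number of children of an atom are bounded in terms of the bias.

Let $g$ be a match of $P$ in some example, and let $\gamma$ be a join atom whose inputs are variables of $P$. Let $\ell_g(\gamma)\in\mathbb N\cup\{\infty\}$ be the supremum of the lengths of the initial segments $T$ of the tail of $\gamma$ such that $P\cup T$ is a query and $g$ extends to it. A match $h$ of $P$ in $H$ *dominates* a match $g$ in $G$ if $\ell_h(\gamma)\ge\ell_g(\gamma)$ for all such $\gamma$.

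**Lemma 4.1** *Some query separates $G$ from $H$ iff some skeleton has a match in $G$ that is dominated by no match in $H$.*

**Proof** By Lemma 3.1, different tails share only variables of the skeleton. So a match extends to a union of segments iff it extends to each of them.

If $Q$ separates, delete its tail atoms and restrict a match of $Q$ in $G$. A dominating match would extend to $Q$, which is impossible.

Conversely, suppose that $g$ is not dominated. For each of the finitely many matches $h$ of $P$ in $H$, choose $\gamma$ with $\ell_h(\gamma)<\ell_g(\gamma)$, and add the first $\ell_h(\gamma)+1$ atoms of its tail. The resulting query holds in $G$ and fails in $H$. □

Write $g_0$ and $h_0$ for the restrictions of $g$ and $h$ to $P_0$. The number $\ell_g(\gamma)$ depends only on $P_0$, $g_0$, the mode of $\gamma$ and the values of its inputs. It is the length of a longest walk in a graph whose vertices are facts, so it can be computed in polynomial time.

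Define the *trace* of $h$ on a set $V$ of variables as
$$\{(A,g(x),h(x)) : x\in V \text{ has type } A,\text{ and } A \text{ is an input type of a join}\}.$$
Every tuple of variables of the right types is the input of a join atom. Hence $P_0$, $g_0$, $h_0$ and the trace on all variables of $P$ determine, in polynomial time, whether $h$ dominates $g$.

### 4.2 Summaries

**Theorem 4.1** *The upper bounds in rows 2 to 6 hold.*

**Proof** There are polynomially many choices of $P_0$ and $g_0$, and we try them all. Consider a subtree $R$ of the forest, together with the values that $g$ gives to its variables. Let $x$ be the input of infinite type of its root. The *summary* of $R$ consists of:

- the mode of the root, its inputs of finite type, and the value $g(x)$;
- the set of triples $(h_0,b,S)$ such that $h_0$ is a match of $P_0$ in $H$, and $R$ has a match $h$ in $H$ that agrees with $h_0$ on the variables of finite type, has $h(x)=b$, and has trace $S$ on the outputs of the atoms of $R$.

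The summary of $R$ can be computed from the mode and finite-type inputs of its root, the fact of $G$ that the root is mapped to, and the summaries of the subtrees at each output. Indeed, a triple is obtained by choosing $h_0$, a fact of $H$ for the root, and a compatible triple for each child, and taking the union of the traces.

A subtree can be rebuilt over any skeleton variable of the right type and $g$-value. So every combination of realizable summaries that fit together in this way, with at most one child for each edge, is realizable. In the same way, the summaries of the trees attached to $P_0$ determine whether $g$ is dominated. All these computations take time polynomial in the input size and the size of the summaries.

A summary has at most exponential size. If the mode of its root reaches no join, all its traces are empty and it has polynomial size.

*Rows 2 and 4.* Generate all realizable summaries bottom-up until no new one appears, and test all ways of attaching them to $P_0$. This takes doubly exponential time, and exponential time if there is no join.

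*Rows 3 and 5.* In row 3, first tabulate, in exponential time, the realizable summaries whose root mode reaches no join. None of the remaining modes is branching. In row 5 no mode is branching at all.

An atom of a non-branching mode has at most one child whose mode lies in the same strongly connected component of the mode graph. Its summary can therefore be generated nondeterministically along a single path, from the bottom upwards. We keep the current summary and repeatedly put a new root on top of it. The summaries of the other children come from the table, or from recursive calls for later components. The recursion depth is at most the number of components, so only a bounded number of summaries is stored besides the table. By Savitch's theorem, the problem is in EXPSPACE in row 3 and in PSPACE in row 5.

*Row 6.* There are no tails. The mode of a tree atom is reached by a recursive mode, so it has at most one outgoing edge. Thus the forest consists of a bounded number of paths, each determined by its first atom and its length.

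Let $N$ be the number of facts in $G$ and $H$ together. A match of a path with $N+1$ atoms uses some fact twice, so it can be continued periodically without changing the match of $P_0$. Cutting all paths to at most $N+1$ atoms therefore changes the truth of the query in neither example. Polynomially many queries remain. Each is evaluated in polynomial time by trying all matches of $P_0$ and following the paths. □

## 5 Hardness

A lower bound has to work for every bias in a row, however few modes it has. We define an auxiliary problem on nondeterministic algebras and show that it reduces to SEPARATE whenever its signature can be embedded in the bias. We then prove hardness for five signatures, and finally construct the embeddings.

### 5.1 Algebras

A *signature* has finitely many sorts, operations $f:X_1\times\dots\times X_m\to X$ with $m\ge0$, and test symbols. A *ground test* is a test symbol applied to ground terms.

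An *algebra* has a finite set of values for each sort and a relation for each test symbol. For each operation and each tuple of arguments it has a set of possible results. It is *total* if all these sets are nonempty. A *run* $g$ gives each ground term one value, in such a way that $g(f(\bar s))$ is a possible result of $f$ on $g(\bar s)$. A run $h$ *covers* a run $g$ if every ground test that is true under $g$ is true under $h$.

For a fixed signature, UNCOVERED is the following problem: given a total algebra $G$ and an algebra $H$, does $G$ have a run that no run of $H$ covers?

**Definition 5.1** *An embedding of a signature in a bias assigns a mode to each sort and a pattern to each operation and test symbol. A pattern is an expression for an atom, built as in Definition 2.1 from keys and from outputs of placeholders. There is one placeholder for each argument. It stands for an atom of the mode of the argument's sort and occurs exactly once, strictly below the root. The pattern of an operation has the mode of its result sort.*

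*Substitution gives a map $\varphi$ from ground terms and ground tests to atoms. We require:*

- *(E1) $\varphi$ is injective on the terms of each sort;*
- *(E2) if $\varphi(\tau)\le\varphi(t)$ for a ground test $\tau$ and a ground term or test $t$, then $t=\tau$.*

Terms of different sorts may have the same image. This lets us reuse the atoms of a bias with very few modes.

**Theorem 5.1** *If a signature has an embedding in a bias, then UNCOVERED reduces to SEPARATE in polynomial time.*

**Proof** View an atom as a tree. The root is labelled with the mode and has one child for each input. An input $\alpha.j$ is the tree of $\alpha$, on an edge labelled $j$, and a key is a leaf. Let $D$ bound the heights of the patterns.

Let $G$ be an algebra. A *record* is a partial map that assigns to sorts values of those sorts. A *window* is such a tree cut at height $D$, with a record attached to every node that is not a key. There are polynomially many windows.

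A pattern *fits* a window if they agree outside the placeholders, and the record at each placeholder is defined on the sort of that placeholder. These entries are the *arguments*. A window with root record $\rho$ is *legal* if:

1. $\rho(X)$ is defined iff the pattern of some operation with result sort $X$ fits;
2. for each operation that fits, with result sort $X$, the value $\rho(X)$ is a possible result on the arguments;
3. each test that fits is true of the arguments.

We define an example $\hat G$. Its values are the keys, each bound to itself, and the pairs $(\omega,j)$ of a window and an output position of its root. For each mode $p$ and all values $v_1,\dots,v_r$ of its input types, put these values below a new root $p$ and cut at height $D$. For every root record that makes the resulting window $\omega$ legal, add the fact
$$p(v_1,\dots,v_r,(\omega,1),\dots,(\omega,s)).$$

Let $Q$ be a downward closed set of atoms. It holds in $\hat G$ iff we can choose a record for each atom of $Q$ so that all the resulting windows are legal. Each placeholder occurs once, so fitting a pattern requires no comparison of subtrees. By induction on depth, condition 1 therefore says that the record of $\alpha$ is defined on $X$ iff $\alpha=\varphi(t)$ for a term $t$ of sort $X$. By (E1) this term is unique, and we regard the entry as its value. Conditions 2 and 3 then give:

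> (∗) $Q$ holds in $\hat G$ iff $G$ has a partial run, defined on the terms $t$ with $\varphi(t)\in Q$, that makes true all tests $\tau$ with $\varphi(\tau)\in Q$.

The same construction gives $\hat H$, and (∗) holds for it too.

Suppose that a query $Q$ separates $\hat G$ from $\hat H$. Since $G$ is total, the partial run in (∗) extends to a run $g$. A run of $H$ that covers $g$ would show that $Q$ holds in $\hat H$. So $g$ is uncovered.

Conversely, let $g$ be uncovered. Let $Q$ be the downward closure of the images of all terms and of all tests that are true under $g$. By (E2), $Q$ contains the image of no other test. By (∗), $Q$ holds in $\hat G$ and fails in $\hat H$. By compactness, a finite query contained in $Q$ does the same. □

### 5.2 Computations

Let $\Sigma$ be a finite alphabet and $d\in\{1,2\}$. The signature $T_d$ has a sort $X$, a constant $x_0$, unary operations $s_1,\dots,s_d$, and a unary test for each $\sigma\in\Sigma$. The signature $T_d^+$ has in addition a sort $Y$, a constant $y_0$, a unary operation $s'$ on $Y$, and a test $\mathit{link}$ on $X\times Y$.

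**Theorem 5.2** *For suitable fixed alphabets, UNCOVERED is PSPACE-hard for $T_1$, EXPTIME-hard for $T_2$, EXPSPACE-hard for $T_1^+$, and 2EXPTIME-hard for $T_2^+$.*

**Proof** Alternating polynomial and exponential space equal EXPTIME and 2EXPTIME [Chandra *et al.*, 1981]. Fix an alternating one-tape machine $M$ for a language that is complete for the class in question, without universal states if $d=1$. On a given input it uses $2^n$ cells. Here $n$ is logarithmic in the input length for $T_d$, and polynomial for $T_d^+$.

Configurations are words of length $2^n$ over a fixed alphabet $\Delta$. Their two border cells are blank and are never visited. We may assume that every configuration has two successors, not necessarily distinct. An inner cell of the $k$-th successor is given by a function $f_k:\Delta^3\to\Delta$ of that cell and its neighbours.

Put $\Sigma=\{0,1,\kappa_1,\kappa_2,\#\}\cup\Delta$. The *code* $\langle C\rangle$ of a configuration lists its cells in order, each preceded by its $n$-bit address. Consider a labelling of the infinite $d$-ary tree by $\Sigma$. A branch is *good* if its labels up to the first $\#$ are
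$$\langle C_0\rangle\,\kappa_{k_0}\langle C_1\rangle\,\kappa_{k_1}\cdots\langle C_m\rangle\,\#,$$
where $C_0$ is initial, $C_{i+1}$ is the $k_i$-th successor of $C_i$, and $C_m$ is in the accepting state. In addition, if $C_i$ is universal and $i<m$, the branch must leave the last node of $\langle C_i\rangle$ in direction $k_i$. A branch without $\#$ is not good.

The machine accepts iff some labelling has only good branches. An accepting strategy gives such a labelling directly. Conversely, if all branches are good, the part of the tree before the first $\#$'s is finite by König's lemma. Induction from its leaves shows that every configuration coded in it leads to acceptance. At a universal configuration, the condition on directions makes both successors appear.

Next we construct a word automaton $N$ of polynomial size. It reads the labels and directions of a branch up to the first $\#$, and accepts iff the branch is not good. Some of its states carry a *guard* $\beta_j=b$. A word is accepted if, for some $\beta\in\{0,1\}^n$, there is an accepting path on which all guards are true. The automaton guesses one of four kinds of error.

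1. The labels are not a sequence of blocks from $\{0,1\}^n\Delta$, divided by the $\kappa_k$ into nonempty groups and ended by $\#$.
2. The addresses in some group do not count from $0$ to $2^n-1$.
3. The first configuration is not initial, a border cell is not blank, the last configuration is not accepting, or a direction is wrong.
4. Some inner cell of some $C_{i+1}$ is not the one prescribed by $f_{k_i}$.

The first three kinds need no guards. For the second, the automaton checks the first and last addresses or guesses a wrong bit in an increment. For the fourth, it picks an inner block of $C_i$ and remembers the symbol of that block, the symbols of its neighbours, and $k_i$. It then picks a block of $C_{i+1}$ and checks that its symbol is wrong. When it reads $b$ as the $j$-th address bit of either chosen block, it enters a state with guard $\beta_j=b$. This forces the two addresses to be equal.

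Give $N$ an unguarded rejecting state that it can always enter and never leave. For $T_d$, remove all guards by taking the union over the polynomially many $\beta$.

The algebra $G$ has $\Sigma$ as its $X$-values, and all results are possible. The test $\sigma$ is true only of the value $\sigma$. There is one $Y$-value, and $\mathit{link}$ is always true. So the runs of $G$ are the labellings of the tree.

The algebra $H$ selects a branch and runs $N$ on it. Its $X$-values are $\mathit{idle}$, which passes all tests, and triples $(\sigma,k,q)$. A triple says that the node has label $\sigma$, that the branch continues in direction $k$, and that $N$ is in state $q$ after reading this. If $\sigma=\#$, then $q$ must be accepting. The only label test that the triple passes is $\sigma$.

The results of $x_0$ are the triples that $N$ can reach in one step. For $\sigma\ne\#$, the results of $s_k$ on $(\sigma,k,q)$ are the triples that $N$ can reach in one step from $q$. In all other cases the result is $\mathit{idle}$.

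On sort $Y$, a run of $H$ takes values $(1,\beta_1),\dots,(n,\beta_n),\mathit{end},\mathit{end},\dots$ with arbitrary bits $\beta_j$. The test $\mathit{link}$ is false exactly on the pairs of a triple $(\sigma,k,q)$ and a value $(j,b)$ for which $q$ has the guard $\beta_j=1-b$.

A labelling is thus covered iff some branch has no $\#$ or is accepted by $N$. Hence an uncovered run exists iff $M$ accepts. □

The *grid signature* has sorts $X$ and $Y$, each with a constant and a unary successor. It also has an operation $\mathit{cell}:X\times Y\to Z$ and two tests $b_0,b_1$ on $Z$.

**Theorem 5.3** *UNCOVERED is r.e.-hard for the grid signature.*

**Proof** Let $M$ be a deterministic machine that starts in a non-halting state on cell 2 of a blank two-way tape and never moves left of that cell. Let $C_t:\mathbb Z\to\Delta$ be its configuration at time $t$. Put $E(a,t)=C_t(a-t)$ for $a,t\ge0$. For the local rule $f$ of $M$ we then have
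$$E(a,t)=f\big(E(a-2,t-1),\,E(a-1,t-1),\,E(a,t-1)\big)\qquad(a\ge2,\ t\ge1).$$
On the *boundary*, where $a\le1$ or $t=0$, the symbol $E(a,t)$ is blank, except for the start symbol at $(2,0)$. A symbol of $\Delta$ is *halting* if it contains the halting state.

In both algebras the $Z$-values are 0 and 1, and $b_i$ is true only of $i$. So a run defines a bit matrix on $\mathbb N\times\mathbb N$, and one run covers another iff their matrices are equal.

Let $\Delta=\{\delta_0,\dots,\delta_{k-1}\}$. We say that $\delta_r$ is *present* at position $(a,t)$ if the bit at $(ka+r,t)$ is 1. The *block* at $(a,t)$ consists of the four positions in the displayed equation. It is *correct* if exactly one symbol is present at each of them and these symbols satisfy the equation.

A run of $G$ chooses $m,n\in\mathbb N\cup\{\infty\}$. Its $X$-value at $ka+r$ records $r$, $\min(a,3)$ and the sign of $a-m$. Its $Y$-value at $t$ records $\min(t,1)$ and the sign of $t-n$. The operation $\mathit{cell}$ may return any bit, subject to two conditions:

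- at a boundary position, exactly the symbol $E(a,t)$ is present;
- a halting symbol can be present only at $(m,n)$.

This algebra is finite and total.

A run of $H$ chooses $a^*\ge2$ and $t^*\ge1$, both possibly $\infty$, and the bits $e$ of an incorrect block. Its $X$-value records $r$, $e$ and the difference $a-a^*$, clipped to $[-3,1]$. Its $Y$-value records $t-t^*$, clipped to $[-2,1]$. The operation $\mathit{cell}$ may return any bit, subject to two conditions:

- the bits of the block at $(a^*,t^*)$ agree with $e$;
- a halting symbol can be present at $(a,t)$ only if $a\ge a^*$ and $t\ge t^*$.

Therefore a matrix of $G$ is uncovered iff a halting symbol is present at some $(m,n)$ and all blocks within $[0,m]\times[0,n]$ are correct. In that case, induction on $t$ shows that the matrix agrees with $E$ on this rectangle, so $M$ halts.

Conversely, suppose that $M$ first halts at time $n$, with the halting symbol at $E(m,n)$. Take the matrix that represents $E$ on the rectangle and on the boundary and is 0 elsewhere. It belongs to a run of $G$ and is uncovered. □

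### 5.3 Embeddings

**Theorem 5.4** *The lower bounds in rows 1 to 5 hold.*

**Proof** By Theorems 5.1 to 5.3, it suffices to embed the appropriate signature. In each case we first fix the walks and fillers. We then choose deep atoms $\alpha$, and where needed $\alpha'$, of the recursive modes involved. These exist because closed walks increase the depth without bound. We put $\varphi(x_0)=\alpha$ and $\varphi(y_0)=\alpha'$. The other patterns are written with placeholders $\xi,\eta$. Let $\Sigma=\{\sigma_1,\dots,\sigma_k\}$.

*Row 5, signature $T_1$.* Let $u$ be a nonempty closed walk at a recursive forking mode. There are two different walks of equal length from this mode. One of them, $w$, is not a prefix of $uuu\cdots$. Use
$$s_1\mapsto\xi u^k,\qquad \sigma_i\mapsto\xi u^{i-1}w .$$
Different tests have images $\alpha u^mw$ with different $m$. The walk $u^mw$ is not a prefix of a power of $u$. Nor is it a prefix of $u^{m'}w$ with $m'>m$, since then $w$ would be a prefix of $u^{m'-m}w$ and hence of $uuu\cdots$. For $m'<m$ it is too long. Lemma 3.2(b) gives (E1) and (E2).

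*Row 4, signature $T_2$.* Let $u,v$ be closed walks at a branching mode that have different first edges. One concatenation of $u$'s and $v$'s is a prefix of another only if this holds for the corresponding words in the letters $u,v$. Use
$$s_1\mapsto\xi uu,\qquad s_2\mapsto\xi uv,\qquad\sigma_i\mapsto\xi v^iu .$$
The words $uu,uv,vu,v^2u,\dots,v^ku$ form a prefix code. Lemma 3.2(b) again gives (E1) and (E2).

*Preparation for rows 1 to 3.* We choose a join $p$, two of its input positions $i\ne i'$ of infinite type, and fillers for its other positions. There is a recursive mode $q$ with a nonempty closed walk $u$, and a walk $w$ from $q$ to a mode whose output $j$ has the type of position $i$. Choose $q',u',w',j'$ in the same way for position $i'$. The sorts $X$ and $Y$ get the modes $q$ and $q'$.

Let $J(\xi,\eta)$ be the atom of $p$ with $(\xi w).j$ at position $i$, with $(\eta w').j'$ at position $i'$, and with the fillers elsewhere. For deep $\xi$ and $\eta$ it determines both of them.

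*Rows 2 and 3, signatures $T_2^+$ and $T_1^+$.* In row 3, take any join and put $s_1\mapsto\xi u$.

In row 2, let $q$ be a branching mode that reaches a join $p$. The walk is nonempty because $p$ is not forking, and we use its last edge to define $j$ and $i$. Put $s_1\mapsto\xi u$ and $s_2\mapsto\xi v$, where $u,v$ are closed walks at $q$ with different first edges.

In both rows put $s'\mapsto\eta u'$ and $\mathit{link}\mapsto J(\xi,\eta)$. Choose $k$ different fillers $c_1,\dots,c_k$ for position $i'$, which is possible because its type is infinite. The pattern of $\sigma_l$ is $J$ with $c_l$ at position $i'$.

Lemma 3.2(b) gives (E1). Different ground tests have different images, since the $c_l$ are not deep. All these images have mode $p$. A remaining violation of (E2) would give a nonempty walk from $p$ to $p$, or a walk from $p$ to $q$ or $q'$. The latter also extends to a nonempty walk from $p$ to $p$. This contradicts Lemma 3.1(a).

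*Row 1, the grid signature.* Let $p$ be a forking join. Take a walk $z$ from $p$ and two different edges $e_0,e_1$ that leave its end. The successors get the patterns $\xi u$ and $\eta u'$. The sort $Z$ gets the mode $p$, and
$$\mathit{cell}\mapsto J(\xi,\eta),\qquad b_0\mapsto\xi ze_0,\qquad b_1\mapsto\xi ze_1 .$$
Condition (E1) holds by Lemma 3.2(b) and because $J$ determines its arguments.

Let $\gamma$ be the image of a term of sort $Z$. It lies strictly above both $\alpha$ and $\alpha'$, and two of its input positions hold deep variables. By Lemma 3.2(a), it is not below or equal to any atom obtained from $\alpha$ or $\alpha'$ by a walk over the fixed edges. The deep inputs of any other image $\gamma'$ of sort $Z$ come from such atoms. So the images of sort $Z$ are pairwise incomparable.

Now suppose that $\gamma ze_l\le\varphi(t)$. Then $\gamma\le\varphi(t)$, so $t$ is not of sort $X$ or $Y$. Thus $\varphi(t)$ is $\gamma'$ or $\gamma'ze_{l'}$ for an image $\gamma'$ of sort $Z$. Lemma 3.2(a) gives $\gamma\le\gamma'$, hence $\gamma=\gamma'$. Lemma 3.2(b) then shows that $t$ is the test we started from. This proves (E2). □

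This completes the proof of Theorem 3.1.

## 6 Examples and consequences

All six cases occur for untyped biases with one key.

| Modes | Complexity |
|---|---|
| $e(+,-)$ | in P |
| $e(+,-),\ t(+)$ | PSPACE-complete |
| $e(+,-),\ e'(+,-)$ | EXPTIME-complete |
| $e(+,-),\ r(+,+)$ | EXPSPACE-complete |
| $e(+,-),\ e'(+,-),\ r(+,+)$ | 2EXPTIME-complete |
| $f(+,+,-)$ | undecidable |

Types show how narrow the border of decidability is. Take a key of type $A$ and the modes
$$e(+A,-A),\qquad c(+A,+A,-C),\qquad t(+C).$$
A query can build a chain, attach a new variable to any pair of its elements, and test that variable. The join $c$ is not forking, so the problem is EXPSPACE-complete. Adding one more test $t'(+C)$ makes it undecidable. With one test there is always a best value for the new variable, which is what Lemma 4.1 uses. With two tests there is a choice for every pair, and these choices can spell out a computation.

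The following consequences are for a fixed bias as in Section 2.

**Corollary 6.1** *Given a knowledge base and a finite set of key bindings, consider the subsets of bindings on which some query holds exactly. This family is computable iff no join is forking.*

**Proof** If some join is forking, apply Theorem 3.1 to two bindings. Otherwise, test each subset in turn. Let $G$ be the product of its examples; the empty product is the example with one value and all facts. Let $H_1,\dots,H_m$ be the other examples. The proof of Lemma 4.1 shows that a suitable query exists iff some match of a skeleton in $G$ is dominated in none of the $H_i$. This is decided as in Theorem 4.1, with one set of triples for each $H_i$ in every summary. □

**Corollary 6.2** *Suppose that some join is forking. Then no computable function of the knowledge base bounds the size of a smallest distinguishing query, where one exists. Moreover, DISTINGUISH remains undecidable for pairs that are known to be distinguishable when repetition is allowed.*

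**Proof** A computable bound would let us decide DISTINGUISH by trying finitely many queries. For the second claim, distinguishability with repetition is a necessary condition, and it is decidable by Theorem 2.1. □

For these biases, then, there is no computable level at which a levelwise search can stop and be sure to have seen every distinction that the bias can make. Nor can an algorithm tell whether a distinction available to WARMR survives the passage to FARMER.

## 7 Conclusions and further work

We determined the complexity of telling two examples apart for every fixed redundancy restricted bias whose modes have inputs, with no cap on query size. Without a join the problem is in EXPTIME. With a join it is at least EXPSPACE-hard, and it is decidable exactly when no join is forking.

Two questions remain. Corollary 6.1 gives the border of decidability for many examples, but we have not determined the exact complexity in that setting. It would also be useful to classify biases in which only some modes may be repeated, since these lie between Theorem 2.1 and Theorem 3.1.

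## References

[Anantharaman *et al.*, 2005] S. Anantharaman, P. Narendran, and M. Rusinowitch. Closure properties and decision problems of dag automata. *Information Processing Letters*, 94(5):231–240, 2005.

[Barceló *et al.*, 2011] P. Barceló, L. Libkin, and J. Reutter. Parameterized regular expressions and their languages. arXiv:1107.0577, 2011.

[Chandra and Merlin, 1977] A. K. Chandra and P. M. Merlin. Optimal implementation of conjunctive queries in relational data bases. In *Proceedings of STOC*, 1977.

[Chandra *et al.*, 1981] A. K. Chandra, D. C. Kozen, and L. J. Stockmeyer. Alternation. *Journal of the ACM*, 28(1):114–133, 1981.

[Dehaspe and De Raedt, 1997] L. Dehaspe and L. De Raedt. Mining association rules in multiple relations. In *Proceedings of the 7th International Workshop on Inductive Logic Programming*, pages 125–132, 1997.

[Meyer and Stockmeyer, 1972] A. R. Meyer and L. J. Stockmeyer. The equivalence problem for regular expressions with squaring requires exponential space. In *Proceedings of the 13th Symposium on Switching and Automata Theory*, 1972.

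[Nijssen and Kok, 2001] S. Nijssen and J. Kok. Faster association rules for multiple relations. In *Proceedings of IJCAI*, 2001.

[Seidl, 1990] H. Seidl. Deciding equivalence of finite tree automata. *SIAM Journal on Computing*, 19(3):424–437, 1990.

[ten Cate and Dalmau, 2015] B. ten Cate and V. Dalmau. The product homomorphism problem and applications. In *Proceedings of ICDT*, 2015.

[ten Cate *et al.*, 2023] B. ten Cate, V. Dalmau, M. Funk, and C. Lutz. Extremal fitting problems for conjunctive queries. In *Proceedings of PODS*, 2023.

[Veglioni and De Nicola, 1998] S. Veglioni and R. De Nicola. Possible worlds for process algebras. In *Proceedings of CONCUR*, 1998.

[Willard, 2010] R. Willard. Testing expressibility is hard. In *Proceedings of CP*, 2010.
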